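\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{parskip,booktabs,amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\jj}{\mathbf{j}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\vol}{\mathsf{v}}
\newcommand{\sv}{\mathsf{s}}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\negl}{O(\lambda^{-\infty})}
\DeclareMathOperator{\supp}{supp}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\textbf{A nonlinear Fourier slice method to derive sharp reconstruction formulas for depth-2 networks with pooling layers}}
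\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A depth-2 network with a $k$-variate activation function, such as a pooling layer, can reproduce a function $f$ on $\RR^m$ through the $d$-plane ridgelet transform, where $d=m-k$. The reconstruction formulas of Sonoda, Ishikawa and Ikeda do not say how large the parameter distribution is, or how smooth $f$ has to be. For all $1\le p,q\le\infty$, we find the least $L^q$-smoothness under which every $f$ is reproduced on a ball by a parameter distribution in weighted $L^p$. Our formulas are explicit. They cover every non-polynomial tempered activation for full and similitude weight matrices, and every homogeneous one for orthonormal weights. The exponents are exact for Schwartz activations in the first two cases, and for $\ell^2$-pooling, among others, in the third. For $k\ge2$ and $p>m+1$ the ridgelet transform is not optimal: a nonlinear solution saves up to $(m-1)/4$ derivatives over every bounded linear one. Sharp Besov stability estimates for the $d$-plane transform follow.
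\end{abstract}

\section{Introduction}

A wide depth-2 network depends linearly on the distribution of its parameters, so realizing a target function amounts to solving a linear equation. The ridgelet transform \citep{Murata,Candes} solves this equation in closed form. To use a solution, one also needs its size. The $L^1$-norm of the parameter distribution controls the error of sampling a finite network, and the $L^\infty$-norm controls the output weights of random feature models \citep{RR}. This paper asks which targets have solutions of finite norm when the activation function has several variables, and whether the ridgelet transform finds those solutions.

\subsection{Integral Representation}

Let $m=d+k$ with $d,k\ge1$, and let $\Omega$ be the open unit ball of $\RR^m$. We use the three classes $M$ of $m\times k$ weight matrices considered by \citet{SII}:
\begin{itemize}
\item the matrices $M_{m,k}$ of rank $k$, with Lebesgue measure;
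\item the similitudes $GV_{m,k}=\{aU: a>0,\ U\in V_{m,k}\}$, with measure $\dd a\dd U$;
\item the Stiefel manifold $V_{m,k}=\{U:U^\top U=I\}$, with its invariant probability measure $\dd U$.
\end{itemize}
We call the first two classes \emph{scalable}. The network with activation $\sigma\in\calS'(\RR^k)$ and parameter distribution $\gamma$ is
\begin{equation}\label{eq:S}
S[\gamma](x)=\int_{M\times\RR^k}\gamma(A,b)\,\sigma(A^\top x-b)\dd A\dd b .
\end{equation}
Typical activations are max pooling $\max_i b_i$ and $\ell^2$-pooling $|b|$. With $|A|$ the operator norm and $w\in\RR$, we measure $\gamma$ by
\[
\|\gamma\|_{p,w}:=\big\||A|^w\gamma\big\|_{L^p(M\times\RR^k)} .
\]
On $V_{m,k}$ the weight plays no role.

\begin{definition}\label{def:sol}
For $h\in C_c^\infty(\Omega)$ put $S^*[h](A,b):=\ip{\sigma(A^\top\cdot-b),h}$. We say that $S[\gamma]=f$ on $\Omega$ if, for every such $h$,
\[
\int_M\Big[\int_{\RR^k}\gamma(A,b)S^*[h](A,b)\dd b\Big]\dd A=\ip{f,h}
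\]
as an iterated Lebesgue integral.
\end{definition}

When the integrand of \eqref{eq:S} is integrable in $(A,b,x)$, this is equality almost everywhere. Remark~\ref{rem:abs} gives conditions under which our solutions have that property.

\subsection{Ridgelet Transform}

For $M=M_{m,k}$ and $f\in H^d(\RR^m)$, Theorem~6.1 of \citet{SII} states that $S$ maps
\begin{equation}\label{eq:old}
\frac1{\mathrm{Jac}(A)}\int_{\RR^m}|D|^df(x)\,\overline{\rho(A^\top x-b)}\dd x
\end{equation}
to a multiple of $f$. Here $\rho\in\calS(\RR^k)$, $|D|=(-\Delta)^{1/2}$, and $\mathrm{Jac}$ is the Jacobian of the singular value decomposition. Their Theorem~6.2 treats $GV_{m,k}$, and their Theorem~6.3 treats $V_{m,k}$ when the Fourier transform of $\sigma$ is a power of $|\omega|$. All three solutions are linear in $f$, and none comes with a norm estimate.

\subsection{Scope and Contribution of This Study}

We sharpen all three formulas.
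\begin{enumerate}
\item For all $p,q\in[1,\infty]$ we construct a solution with $\|\gamma\|_{p,w}\le C\|f\|_{B^s_{q,1}}$, and we prove that the exponent $s$ cannot be lowered (Theorems~\ref{thm:full}--\ref{thm:stiefel}). The lower bounds apply to all solutions, however they are obtained.
\item For orthonormal weights we admit every non-polynomial homogeneous activation, including max pooling.
\item We also find the exact exponent for linear reconstruction formulas (Theorem~\ref{thm:linear}). It is strictly worse precisely when $k\ge2$ and $(d+1)/p<1/q<1-k/p$. For example, with $\ell^2$-pooling and orthonormal weights, the Sobolev threshold in $H^s$ for a bounded parameter distribution is
\[
k+1+\max\{d+\tfrac12,\ \tfrac m2\},\qquad\text{whereas linear formulas need}\quad k+1+d+\tfrac k2 .
\]
\item We deduce sharp stability estimates for the $d$-plane transform in Besov norms (Corollary~\ref{cor:stab}). Estimates of this kind were asked for by \citet{Terzioglu}.
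\end{enumerate}
Our theorems are stated on a ball, as is usual for quantitative results, while \citet{SII} work on $\RR^m$. The lower bounds hold for the subclasses of activations specified in each theorem.

\subsection{General Notations}

We write $1/p+1/p'=1$, $a_+=\max\{a,0\}$ and $\ip{x}=(1+|x|^2)^{1/2}$. Pairings are bilinear, and $B^s_{q,1}$ is the inhomogeneous Besov space on $\RR^m$. On a scalable class we use polar coordinates
\[
A=aE,\quad |E|=1,\quad \dd A=a^{N-1}\dd a\dd E,\qquad N=mk\ \text{ for }M_{m,k},\quad N=1\ \text{ for }GV_{m,k}.
\]
We also write $A=UB$ with $B=(A^\top A)^{1/2}$ and $U\in V_{m,k}$. Each measure $\dd A$ is invariant under $O(m)$ acting on the left, so $U$ is uniform given $B$. On $M_{m,k}$ the singular values $\sv_1\ge\dots\ge\sv_k$ have density proportional to
\begin{equation}\label{eq:svd}
\prod_l\sv_l^{\,d}\prod_{l<l'}(\sv_l^2-\sv_{l'}^2),
\end{equation}
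and the singular vectors are uniform \citep{DG}.

\paragraph{Fourier and $d$-plane transforms.}
The Fourier transforms on $\RR^m$ and $\RR^k$ are written $\widehat{\cdot}$ and $\cdot^\sharp$, with kernels $e^{-ix\cdot\xi}$ and $e^{-ib\cdot\omega}$. The $d$-plane transform and its dual are
\[
P[g](U,t)=\int_{\ker U^\top}g(Ut+y)\dd y,\qquad P^*[\eta](x)=\int_{V_{m,k}}\eta(U,U^\top x)\dd U .
\]
We call $\eta$ \emph{invariant} if $\eta(UV,V^\top t)=\eta(U,t)$ for $V\in O(k)$. Such an $\eta$ is a function on the manifold of $d$-planes, which has dimension $k(d+1)$. Fubini's theorem and the slice identity $P[g]^\sharp(U,\omega)=\widehat g(U\omega)$ give the classical facts \citep{Helgason}
\begin{equation}\label{eq:classic}
c_0P^*P|D|^dg=g,\qquad \|Pg\|_2=c_1\||D|^{-d/2}g\|_2,\qquad\|Pg\|_1\le\|g\|_1 .
\end{equation}

\paragraph{Blocks.}
The frequency $\lambda$ runs over the powers of two with $\lambda\ge\lambda_0$, where $\lambda_0>0$ is fixed in \S\ref{sec:sum}. Constants in $\lesssim$ and $\asymp$ do not depend on $\lambda$. A family $F=F_\lambda$ of functions of $x\in\RR^m$ is \emph{localized} if, for some $C$ and every $L$,
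\[
|F(x)|\le C_L\lambda^C\big(1+\lambda(|x|-2)_+\big)^{-L}.
\]
It is a \emph{block} if, in addition, its Fourier transform is supported where $|\xi|\asymp\lambda$. For functions of $(U,t)$ we impose the same conditions in $t$, uniformly in $U$.

Localization is preserved by rotations, by multiplication with indicators, by multipliers $\Theta(D/\lambda)$ with $\Theta\in C_c^\infty$, and by $P$. The part of a localized family outside the ball of radius $3$ is $\negl$ in every polynomially weighted Lebesgue norm. Write $x=(x',x_m)$. H\"older's inequality on that ball, followed by Bernstein's inequality, shows that every block $g$ satisfies
\begin{equation}\label{eq:bern}
\|g\|_{L^a_{x'}L^b_{x_m}}\lesssim\lambda^{(m-1)(1/q-1/a)_++(1/q-1/b)_+}\|g\|_q+\negl .
\end{equation}

\section{Method}\label{sec:method}

We reduce $S[\gamma]=f$ to the equation $P^*[\eta]=g$ for blocks. The three steps below follow the Fourier slice method of \citet{SII}. The difference is that $\eta$ may be any solution, so the variables need to separate only after averaging over $U$.

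The following assumption is in force throughout, and it defines the number $\tau$.
\begin{itemize}
\item If $M$ is scalable, $\sigma$ is not a polynomial, and $\tau:=w+k/p-N/p'$.
\item If $M=V_{m,k}$, the restriction of $\sigma^\sharp$ to $\RR^k\setminus\{0\}$ is a nonzero distribution, homogeneous of degree $-\tau\in\RR$.
\end{itemize}
In the second case, $\ell^2$-pooling and max pooling ($k\ge2$) have $\tau=k+1$, and $b_+^n$ has $\tau=n+1$.

\subsection{Basic Steps to Solve $S[\gamma]=P^*[\eta]$}

Let $\eta$ be an invariant block.

\paragraph{Step 1.} Suppose that the functions $\gamma^\sharp(A,\cdot)$ form a bounded subset of $C_c^\infty(\RR^k\setminus\{0\})$ and vanish for large $|A|$. Fourier inversion in $b$ gives
\begin{equation}\label{eq:fourier}
S[\gamma](x)=(2\pi)^{-k}\Big\langle\sigma^\sharp(\omega),\int_M\gamma^\sharp(A,\omega)e^{iA\omega\cdot x}\dd A\Big\rangle .
\end{equation}

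\paragraph{Step 2.} By invariance, $\int\eta^\sharp(U,\omega)e^{iU\omega\cdot x}\dd U$ is a function $F_x(|\omega|)$ of $|\omega|$ only. Passing to polar coordinates,
\begin{equation}\label{eq:radial}
P^*[\eta](x)=(2\pi)^{-k}|\Sp^{k-1}|\int_0^\infty F_x(\varrho)\varrho^{k-1}\dd\varrho .
\end{equation}

\paragraph{Step 3.} First let $M$ be scalable. There is a point $\omega_0\ne0$ in $\supp\sigma^\sharp$. Fix an orthogonal projection $\Pi$ of $\RR^k$ with $\Pi\omega_0\ne0$, and choose $\rho^\sharp\in C_c^\infty(\{\Pi\omega\ne0\})$ with $\ip{\sigma^\sharp,\rho^\sharp|\Pi\omega|^{-k}}=1$. By continuity there is $\epsilon_0\in(0,1/2)$ such that $|E^\top E-\Pi|<\epsilon_0$ implies
\[
|E\omega|\asymp1\ \text{ on }\supp\rho^\sharp,\qquad \mathrm{Re}\,\ip{\sigma^\sharp,\rho^\sharp|E\omega|^{-k}}\ge\tfrac12 .
\]
Let $\calE$ be a left-invariant set of such matrices $E$, of measure $|\calE|>0$. Put
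\begin{equation}\label{eq:gamma}
\begin{aligned}
\gamma(A,b)&:=c_\calE^{-1}\,1_\calE(A/|A|)\,|A|^{k-N}\int_{\RR^k}\eta(U,t)\rho(b-Bt)\dd t,\\
c_\calE&:=|\Sp^{k-1}|^{-1}\int_\calE\ip{\sigma^\sharp,\rho^\sharp|E\omega|^{-k}}\dd E,\qquad |c_\calE|\gtrsim|\calE| .
\end{aligned}
\end{equation}
The $t$-integral has Fourier transform $\eta^\sharp(U,B\omega)\rho^\sharp(\omega)$. Hence $\gamma$ vanishes unless $|A|\asymp\lambda$, and
\[
\int_M\gamma^\sharp(A,\omega)e^{iA\omega\cdot x}\dd A
=\frac{\rho^\sharp(\omega)}{c_\calE}\int_\calE\int_0^\infty F_x(a|E\omega|)a^{k-1}\dd a\dd E .
\]
Substituting $\varrho=a|E\omega|$ and using \eqref{eq:fourier} and \eqref{eq:radial}, we get $S[\gamma]=P^*[\eta]$.

Except in Appendix~\ref{sec:lowrank}, we take $\Pi=I$ and let $\calE$ consist of all the admissible $E$. Then $\det B\asymp\lambda^k$. By Young's inequality the $t$-integral has $L^p(\mathrm{d}b)$-norm at most $(\det B)^{-1/p'}\|\rho\|_1\|\eta(U,\cdot)\|_p$. Therefore
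\[
\|\gamma\|_{p,w}\lesssim\lambda^{w+k-N+N/p-k/p'}\|\eta\|_p=\lambda^\tau\|\eta\|_p .
\]

Now let $M=V_{m,k}$. Off the origin, $\sigma^\sharp=|\omega|^{-\tau}\varsigma(\omega/|\omega|)$ for a nonzero distribution $\varsigma$ on $\Sp^{k-1}$. Choose a smooth $\upsilon$ with $\ip{\varsigma,\upsilon}=|\Sp^{k-1}|$, and put
\begin{equation}\label{eq:gammaV}
\gamma^\sharp(U,\omega):=|\omega|^\tau\upsilon(\omega/|\omega|)\,\eta^\sharp(U,\omega).
\end{equation}
Again \eqref{eq:fourier} reduces to \eqref{eq:radial}. On the spectrum of $\eta$, the multiplier equals $\lambda^\tau\Theta(\omega/\lambda)$ for a fixed $\Theta\in C_c^\infty$. We have proved the following.

\begin{lemma}\label{lem:transfer}
For every invariant block $\eta$, formula \eqref{eq:gamma} or \eqref{eq:gammaV} gives $S[\gamma]=P^*[\eta]$ on $\RR^m$, with $\|\gamma\|_{p,w}\lesssim\lambda^\tau\|\eta\|_p$.
\end{lemma}

\begin{remark}
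For $\eta=c_0P|D|^dg$, formula \eqref{eq:gamma} has the form \eqref{eq:old}, with $1/\mathrm{Jac}(A)$ replaced by another weight of the same homogeneity. The replacement matters. The proof given for \eqref{eq:old} averages $\prod_i|\omega_i|^{-1}$ over $O(k)$, and that average is infinite for $k\ge2$. We do not use \eqref{eq:old}.
\end{remark}

\subsection{From Blocks to Functions}\label{sec:sum}

\begin{lemma}\label{lem:sum}
Suppose that for every block $g$, Step~3, or a sum of two applications of it, gives $\gamma$ with $S[\gamma]=g$ and $\|\gamma\|_{p,w}\lesssim\lambda^s\|g\|_q+\negl$. Then every $f\in B^s_{q,1}$ has a solution $R[f]$ on $\Omega$ with $\|R[f]\|_{p,w}\lesssim\|f\|_{B^s_{q,1}}$. If $g\mapsto\gamma$ is linear, so is $R$.
\end{lemma}

\begin{proof}
Normalize $\|f\|_{B^s_{q,1}}=1$. Take $\chi\in C_c^\infty(\{|x|<2\})$ equal to $1$ on $\Omega$. Take $\widehat\varphi\in C_c^\infty$ equal to $1$ near $0$, and put $\varphi_\lambda=\lambda^m\varphi(\lambda\cdot)$. Fix $\lambda_0$ so small that $\|\chi\|_1\|\varphi_{\lambda_0}\|_\infty\le1/2$. The smoothing operator $Qu=\chi\cdot(\varphi_{\lambda_0}*u)$ then has norm at most $1/2$ on $L^1$. Hence $u=\sum_{n\ge0}Q^n(\chi f)$ is supported in $\supp\chi$, has $\|u\|_{B^s_{q,1}}\lesssim1$, and solves $u-Qu=\chi f$. Thus on $\Omega$,
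\[
f=u-\varphi_{\lambda_0}*u=\sum_{\lambda\ge\lambda_0}g_\lambda,\qquad g_\lambda:=(\varphi_{2\lambda}-\varphi_\lambda)*u,\qquad\sum_\lambda\lambda^s\|g_\lambda\|_q\lesssim1 .
\]
The family $g_\lambda$ is a block, with constants independent of $f$. Put $R[f]=\sum_\lambda\gamma_\lambda$. The norm bound follows, and it remains to integrate termwise in Definition~\ref{def:sol}.

If $M$ is scalable, each $A$ meets boundedly many terms. The inner integral of the $\lambda$th term is
\[
(2\pi)^{-k}\ip{\sigma^\sharp,\gamma_\lambda^\sharp(A,\omega)\widehat h(-A\omega)}.
\]
This is $\negl$ uniformly in $A$, because $|A\omega|\asymp\lambda$ on the support and each derivative of $\gamma_\lambda^\sharp$ grows polynomially in $\lambda$. If $M=V_{m,k}$, the $\gamma_\lambda$ are localized, so $\sum_\lambda\|\ip b^L\gamma_\lambda\|_1<\infty$ for all $L$, while $S^*[h]$ grows polynomially in $b$. Dominated convergence applies in both cases.
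\end{proof}

\section{Nonlinear Inversion of the Dual $d$-plane Transform}\label{sec:core}

The exponent that governs $P^*[\eta]=g$ is
\begin{equation}\label{eq:beta}
\beta=\beta(p,q):=\max\Big\{\frac d2,\ \ \frac dq,\ \ \frac d{p'},\ \ \frac d{p'}+\frac1q-\frac1p,\ \ \frac mq-\frac kp\Big\}.
\end{equation}
For $p\le2$ the third and fourth terms can be dropped. For $p\ge2$ the first two can be dropped.

\begin{theorem}\label{thm:core}
Let $1\le p,q\le\infty$. For every block $g$ there is an invariant block $\eta$ with
\[
P^*[\eta]=g,\qquad\|\eta\|_p\lesssim\lambda^{\beta}\|g\|_q+\negl .
\]
\end{theorem}

For $p\le2$ the classical solution $\eta=c_0P|D|^dg$ suffices. Interpolation in \eqref{eq:classic} gives $\|\eta\|_a\lesssim\lambda^{d/a}\|g\|_a$ for $1\le a\le2$. Let $a$ be the point of $[p,2]$ nearest to $q$. Localization gives $\|\eta\|_p\lesssim\|\eta\|_a+\negl$, and \eqref{eq:bern} gives the exponent $d/a+m(1/q-1/a)_+=\beta$.

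In the rest of this section $2<p\le\infty$. We cut $g$ into pieces and reconstruct each piece from the planes lying in one family of parallel $(d+1)$-dimensional slices. Define $\ell:=k-1$, and define $q_p\in[p',p]$ by
\begin{equation}\label{eq:qp}
\frac{m-1}{q_p}=\frac d{p'}+\frac\ell p .
\end{equation}

\subsection{Greedy Partition}

For a sequence $\jj=(j_1,\dots,j_\ell)$ of distinct indices in $\{1,\dots,m-1\}$, split $x'\in\RR^{m-1}$ into $y=(x_{j_1},\dots,x_{j_\ell})$ and the remaining coordinates $z\in\RR^d$.

\begin{lemma}\label{lem:greedy}
For $0\le H\in L^{q_p}(\RR^{m-1})$ there is an explicit partition $\{W_\jj\}$ of $\RR^{m-1}$ such that $\|1_{W_\jj}H\|_{L^p_yL^{p'}_z}\le\|H\|_{q_p}$ for every $\jj$.
\end{lemma}

\begin{proof}
The cases $\ell=0$ and $H=0$ are trivial. Otherwise normalize $H^{q_p}$ to be a probability density. Let $\mu_J$ be its marginal in the coordinates indexed by $J$, with $\mu_\emptyset=1$. Given $x'$, start from $J_0=\emptyset$. Choose $j_i\notin J_{i-1}$ to minimize $\mu_{J_{i-1}\cup\{j_i\}}(x')$, breaking ties by the least index, and put $J_i=J_{i-1}\cup\{j_i\}$. Let $W_\jj$ be the set of points that produce $\jj$ in $\ell$ steps.

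Fix $\jj$ and $y$, and write $\mu=\mu_{J_\ell}(y)$. If $\mu=0$, then $H(y,\cdot)=0$ almost everywhere. For almost every other $y$, all the numbers $\mu_{J_i}(y)$ are positive and finite. The $\ell$ ratios $\mu_{J_{i-1}}(y)/\mu_{J_i}(y)$ have product $1/\mu$, so one of them, say the $i$th, is at most $\mu^{-1/\ell}$.

If $(y,z)\in W_\jj$, every coordinate $x_l$ of $z$ satisfies
\[
\mu_{J_{i-1}\cup\{l\}}(x_{j_1},\dots,x_{j_{i-1}},x_l)\ge\mu_{J_i}(y).
\]
The left side has integral $\mu_{J_{i-1}}(y)$ in $x_l$. By Markov's inequality, $x_l$ lies in a set that depends only on $y$ and has measure at most $\mu^{-1/\ell}$. The section of $W_\jj$ over $y$ therefore has measure at most $\mu^{-d/\ell}$. H\"older's inequality and \eqref{eq:qp} give
\[
\|(1_{W_\jj}H)(y,\cdot)\|_{p'}\le\mu^{1/q_p-(d/\ell)(1/p'-1/q_p)}=\mu^{1/p}.
\]
The right side has $L^p_y$-norm at most $1$.
\end{proof}

\subsection{Inversion on Slices}

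Fix $\jj$, and let $G(y,z,x_m)$ be a block with spectrum in $\{|\xi_m|\asymp|\xi|\}$. Let $\Lambda$ be the multiplier $(2\pi)^{-d}|\xi_m|^d\zeta(\xi_m/\lambda)$, where the fixed function $\zeta\in C_c^\infty(\RR\setminus\{0\})$ makes the last factor equal to $1$ on that spectrum. Put
\[
T[G](y,v,c):=\int_{\RR^d}\Lambda G(y,z,c+v\cdot z)\dd z,\qquad v\in\RR^d,\ c\in\RR .
\]

\begin{lemma}\label{lem:slice}
The function $T[G]$ vanishes unless $|v|\lesssim1$, and its spectrum in $(y,c)$ lies at distance $\asymp\lambda$ from the origin. Moreover,
\[
G(y,z,x_m)=\int T[G](y,v,x_m-v\cdot z)\dd v,\qquad\|T[G]\|_p\lesssim\lambda^{d/p'}\|G\|_{L^p_yL^{p'}_zL^p_{x_m}} .
\]
\end{lemma}

\begin{proof}
The Fourier transform of $T[G]$ in $(y,c)$ is $(2\pi)^{-d}|\omega|^d\widehat G(\xi_y,-\omega v,\omega)$. This gives both support statements. The substitution $\xi_z=-\omega v$ turns the asserted identity into Fourier inversion.

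For fixed $y$, regard $T$ as an operator on arbitrary functions of $(z,x_m)$. The same substitution shows that its norm from $L^2$ to $L^2$ is $\lesssim\lambda^{d/2}$. Its norm from $L^1_zL^\infty_{x_m}$ to $L^\infty$ is $\lesssim\lambda^d$. By the Riesz--Thorin theorem for mixed norms \citep{BP}, its norm from $L^{p'}_zL^p_{x_m}$ to $L^p$ is $\lesssim\lambda^{d/p'}$. Now take the $L^p_y$-norm.
\end{proof}

\subsection{Averaging over Rotations}

\begin{proof}[Proof of Theorem~\ref{thm:core} for $p>2$]
Let $\Theta_0$ be smooth off the origin, homogeneous of degree $0$, supported in $\{|\xi_m|\ge|\xi|/2\}$, and of mean $1$ on the unit sphere. For $O\in O(m)$ put $g_O=\Theta_0(D)[g(O\,\cdot)]$. These are blocks, uniformly in $O$, with
\[
\|g_O\|_q\lesssim\|g\|_q,\qquad g(x)=\int_{O(m)}g_O(O^\top x)\dd O,
\]
where $\dd O$ is Haar probability measure. Apply Lemma~\ref{lem:greedy} to $H_O(x')=\|g_O(x',\cdot)\|_{L^p(\RR)}$. The resulting sets $W_{O,\jj}$ are jointly measurable in $(O,x')$ by construction. Choose $\Theta\in C_c^\infty(\{\xi_m\ne0\})$ with $\Theta(\xi/\lambda)=1$ on the spectrum of every $g_O$, and put
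\[
G_{O,\jj}:=\Theta(D/\lambda)\big[1_{W_{O,\jj}}(x')\,g_O\big],\qquad\text{so that}\quad\sum_\jj G_{O,\jj}=g_O .
\]
The multiplier is uniformly bounded on mixed-norm spaces. Lemmas~\ref{lem:greedy} and~\ref{lem:slice} therefore give
\begin{equation}\label{eq:TG}
\|T[G_{O,\jj}]\|_p\lesssim\lambda^{d/p'}\|g_O\|_{L^{q_p}_{x'}L^p_{x_m}} .
\end{equation}

Regard $v$ as a vector of $\RR^m$ in the $z$-coordinates, and let
\[
U_{\jj,v}:=\big[\ee_{j_1},\dots,\ee_{j_\ell},(\ee_m-v)/\ip v\big]\in V_{m,k},\qquad U_{\jj,v}^\top x=\big(y,(x_m-v\cdot z)/\ip v\big).
\]
Let $\nu_{U,\jj,v}$ be the invariant probability measure on the coset $\{O:OU_{\jj,v}=U\}$. Its average over $U$ is $\dd O$. With $t=(t',t_k)$, define
\begin{equation}\label{eq:eta}
\eta_0(U,t):=\sum_\jj\int_{\RR^d}\int T[G_{O,\jj}]\big(t',v,\ip vt_k\big)\dd\nu_{U,\jj,v}(O)\dd v .
\end{equation}
The integrand equals $\ip v^{-1}P[\Lambda G_{O,\jj}](U_{\jj,v},t)$, so it is localized. By Lemma~\ref{lem:slice}, $\eta_0$ is a block. Since $U^\top x=U_{\jj,v}^\top O^\top x$ on the coset, the same lemma gives
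\[
P^*[\eta_0](x)=\int_{O(m)}\sum_\jj G_{O,\jj}(O^\top x)\dd O=g(x).
\]
The variable $v$ is bounded, so Jensen's inequality gives $\|\eta_0\|_p\lesssim\sup_{O,\jj}\|T[G_{O,\jj}]\|_p$. By \eqref{eq:TG} and \eqref{eq:bern}, the resulting exponent of $\lambda$ is
\[
\frac d{p'}+\Big(\frac1q-\frac1p\Big)_++(m-1)\Big(\frac1q-\frac1{q_p}\Big)_+ .
\]
For $q\ge p$, $q_p\le q\le p$ and $q\le q_p$, this is the third, fourth and fifth term of \eqref{eq:beta}, respectively. Finally, let $\eta(U,t)$ be the average of $\eta_0(UV,V^\top t)$ over $V\in O(k)$. It is an invariant block with the same image under $P^*$ and no larger norm.
\end{proof}

\section{Pooling Layers and Sharp Reconstruction Formulas}\label{sec:main}

\subsection{Exponents}

Throughout, $1\le p,q\le\infty$. Full matrices may have nearly deficient rank, which helps when $p$ is close to $1$. For $p<2$ put
\[
e_p:=\max_{i=0,\dots,k-1}\Big\{i\Big(\frac1p-\frac12\Big)-\frac{i(d+i)}{p'}\Big\},\qquad
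\varepsilon:=e_p\min\Big\{1,\frac{(1/p-1/q)_+}{1/p-1/2}\Big\},
\]
and for $p\ge2$ put $\varepsilon:=0$. Note that $\varepsilon=0$ whenever $p'\le2d+4$.

\begin{definition}
A \emph{reconstruction formula of order $s$} is a map $R$ such that, for all $f\in B^s_{q,1}$,
\[
S[R[f]]=f\ \text{ on }\Omega,\qquad\|R[f]\|_{p,w}\le C\|f\|_{B^s_{q,1}} .
\]
The order $s$ is \emph{sharp} if for each $s'<s$ some $f\in B^{s'}_{q,1}$ has no solution with $\|\gamma\|_{p,w}<\infty$.
\end{definition}

By the usual embeddings, a sharp order is also the threshold in the $L^q$-Sobolev scale.

\subsection{Reconstruction Formulas}

\begin{theorem}[Full Matrices]\label{thm:full}
Let $M=M_{m,k}$, let $\sigma\in\calS'(\RR^k)$ be non-polynomial, and let $w\in\RR$. There is a reconstruction formula of order
\[
s=w+\frac kp-\frac{mk}{p'}+\beta-\varepsilon .
\]
This order is sharp if $\sigma\in\calS(\RR^k)$ and $w>mk/p'$.
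\end{theorem}

\begin{theorem}[Similitudes]\label{thm:sim}
Let $M=GV_{m,k}$, let $\sigma\in\calS'(\RR^k)$ be non-polynomial, and let $w\in\RR$. There is a reconstruction formula of order $s=w+k/p-1/p'+\beta$. This order is sharp if $\sigma\in\calS(\RR^k)$ and $w>1/p'$.
\end{theorem}

\begin{theorem}[Orthonormal Frames]\label{thm:stiefel}
Let $M=V_{m,k}$, and let $\sigma^\sharp$ be nonzero and homogeneous of degree $-\tau$ on $\RR^k\setminus\{0\}$. There is a reconstruction formula of order $s=\tau+\beta$. This order is sharp if $\sigma^\sharp$ is smooth on $\RR^k\setminus\{0\}$.
\end{theorem}

\begin{theorem}[Linear Formulas]\label{thm:linear}
Let $p\ge2$. In each of the three settings there is a linear reconstruction formula of order $\tau+\beta_{\rm lin}$, where
\[
\beta_{\rm lin}:=\max\Big\{\beta,\ d+\frac kq-\frac{k(d+1)}p\Big\}.
\]
Under the respective sharpness hypotheses, there is no linear formula of smaller order. Moreover, $\beta_{\rm lin}>\beta$ if and only if $k\ge2$ and $(d+1)/p<1/q<1-k/p$.
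\end{theorem}

We make three comments. (1) For $\sigma\in\calS$, the condition $w>N/p'$ makes \eqref{eq:S} absolutely convergent for all $\gamma$ of finite norm. The existence statements hold for every $w$. For instance, if $k\ge2$ and $M=M_{m,k}$, every $f\in L^2$ has a square-integrable parameter distribution. (2) The sharp part of Theorem~\ref{thm:stiefel} covers $\ell^2$-pooling, powers of ReLU, and all activations with $\sigma^\sharp=|\omega|^t$. (3) For $p=\infty$ and $q=(m-1)/d$, we have $\beta_{\rm lin}-\beta=(k-1)d/(m-1)$. This equals $(m-1)/4$ when $d=k-1$.

\begin{proof}
Given a block $g$, take $\eta$ from Theorem~\ref{thm:core} and insert it into \eqref{eq:gamma} or \eqref{eq:gammaV}. Lemmas~\ref{lem:transfer} and~\ref{lem:sum} give a formula of order $\tau+\beta$ in all three settings. Appendix~\ref{sec:lowrank} proves the further gain $\varepsilon$ for full matrices. Sharpness is proved in Appendices~\ref{sec:dual}--\ref{sec:small}, and Theorem~\ref{thm:linear} in Appendix~\ref{sec:lin}.
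\end{proof}

\begin{corollary}[Stability of the $d$-plane Transform]\label{cor:stab}
The estimate
\[
\|h\|_{B^{-s}_{q',\infty}}\le C\|P[h]\|_{p'}\qquad\text{for all }h\in C_c^\infty(\Omega)
\]
holds if and only if $s\ge\beta(p,q)$.
\end{corollary}

\begin{proof}
Let $\sigma$ be the Dirac measure in Theorem~\ref{thm:stiefel}, so that $\tau=0$ and $S^*=P$. By Besov duality the estimate is \eqref{eq:dual} below. It follows from the reconstruction formula, and the sharpness proof deduces $s\ge\beta$ from \eqref{eq:dual} alone.
\end{proof}

\begin{remark}\label{rem:abs}
Suppose that $|\sigma(b)|\lesssim\ip b^{n}$ with $n\ge0$, as for pooling. For $M=V_{m,k}$, the integral \eqref{eq:S} with $\gamma=R[f]$ converges absolutely and uniformly on $\Omega$, by the proof of Lemma~\ref{lem:sum}. The same holds for scalable $M$ if $w\ge n+(N+k)/p'$. Indeed, $\gamma_\lambda$ is negligible outside $|A|+|b|\lesssim\lambda$, so by H\"older's inequality it contributes at most $C\lambda^{n+(N+k)/p'-w}\|\gamma_\lambda\|_{p,w}+\negl$.
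\end{remark}

\section{Literature Overview}

\subsection{Ridgelet Transforms and Smoothness}

Continuous $d$-plane ridgelet transforms with radial profiles are due to \citet{Rubin04}, and the general formulas to \citet{SII}. \citet{PU} prove representer theorems for radial multivariate activations with orthonormal weights. For $k=1$, \citet{Ghosts} describe the null space and the minimum-norm solution in a Hilbert space of parameters.

The sharp smoothness results known to us concern $k=1$ and $\sigma(b)=b_+^n$. \citet{MSX} treat $(p,q)=(1,2)$, \citet{HT} treat $1<p=q<\infty$, and \citet{LW} treat $p=1$ and $q\le1$, with measures in place of $L^1$ when $p=1$. Their exponents agree with Theorem~\ref{thm:stiefel} where the ranges overlap. They also obtain bounded biases, and the first two reach the Sobolev endpoint, which is larger than $B^s_{q,1}$. The gap in Theorem~\ref{thm:linear} does not occur for $k=1$.

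\subsection{Estimates for the $d$-plane Transform}

\citet{Christ} proved the endpoint upper bound for $P$ used in Appendix~\ref{sec:lin}. \citet{Terzioglu} proves $L^2$-Sobolev stability and upper bounds in Besov and Triebel--Lizorkin spaces, and leaves lower bounds in those scales open. \citet{BT} obtain lower bounds for nonnegative functions and exponents below $1$ by averaging inequalities of Loomis--Whitney type over rotations. We use such an average as well, for oscillating functions. Radon inversion on parallel $(d+1)$-dimensional slices appears in \citet{Rubin13}.

\citet{BB} discovered that $\operatorname{div}Y=f$ has bounded solutions for critical data that cannot be chosen linearly. Theorem~\ref{thm:linear} is a phenomenon of the same kind, with a positive gap in smoothness. Lemma~\ref{lem:greedy} is a constructive dual form of the mixed-norm inequalities of Gagliardo and \citet{BF}. Its case $d=1$, $p=\infty$ corresponds to the explicit bounded solutions of the divergence equation given by \citet{CDT}.

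\section{Discussion}

A nonlinear solution can do better because, for $k\ge2$, the planes form a manifold of dimension $k(d+1)>m$, and $P^*$ has a large kernel even on invariant functions. For lines in $\RR^3$, every integral $\int h(c+vz,z)\dd z$ is annihilated by $\partial_{v_1}\partial_{c_2}-\partial_{v_2}\partial_{c_1}$ \citep{John}. Applying this operator to a test function of $(v,c)$ gives a nontrivial superposition of lines that sums to zero. In particular, the injectivity of $P^*$ on invariant measures, quoted in \S2.1 of the preprint of \citet{PU}, fails in this example.

The ridgelet transform is largest when $f$ concentrates near one $d$-plane, because it then gives that plane a large coefficient. The greedy partition instead assigns such a piece of $f$ to slices that cross it, which spreads the coefficient over many neurons.

\section{Conclusion}

Table~\ref{tab} lists the orders obtained. Two questions remain. Activations with ridge-like singularities, such as max pooling, satisfy our upper bounds but may have smaller thresholds. We also have not determined the largest admissible fine index of the Besov space at the threshold.

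\begin{table}[h]
\centering\small
\begin{tabular}{lllll}
\toprule
weights & activation & order & linear order ($p\ge2$) & sharp for\\
\midrule
$M_{m,k}$ & non-polynomial & $\tau+\beta-\varepsilon$ & $\tau+\beta_{\rm lin}$ & $\sigma\in\calS$, $w>mk/p'$\\
$GV_{m,k}$ & non-polynomial & $\tau+\beta$ & $\tau+\beta_{\rm lin}$ & $\sigma\in\calS$, $w>1/p'$\\
$V_{m,k}$ & also homogeneous & $\tau+\beta$ & $\tau+\beta_{\rm lin}$ & $\sigma^\sharp$ smooth off $0$\\
\bottomrule
\end{tabular}
\caption{Orders of the reconstruction formulas. The number $\tau$ is defined in \S\ref{sec:method}.}\label{tab}
\end{table}

\appendix
\section{Proofs}

\subsection{Solution via Matrices of Nearly Low Rank}\label{sec:lowrank}

Let $M=M_{m,k}$, $p<2$ and $q>p$. We may assume that $e_p>0$, attained at some $i\ge1$. In Step~3 take $\Pi$ of rank $k-i$, and let
\[
\calE=\{E:\ |E|=1,\ |E^\top E-\Pi|<\epsilon_0,\ \sv_{k-i+1}(E)\le1/\lambda\}.
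\]
Integrating \eqref{eq:svd} over the $i$ small singular values gives $|\calE|\gtrsim\lambda^{-i(d+i)}$. Take $\eta=P[\tilde g]$ with $\tilde g=c_0|D|^dg$. Then $S[\gamma]=g$, and the $t$-integral in \eqref{eq:gamma} equals $\int\tilde g(x)\rho(b-A^\top x)\dd x$. Its Fourier transform is $\widehat{\tilde g}(A\omega)\rho^\sharp(\omega)$. By left invariance the direction of $A\omega$ is uniform, so Plancherel's theorem gives
\[
\|\gamma\|_2\lesssim|\calE|^{-1/2}\lambda^{k-(N+m)/2}\|\tilde g\|_2\lesssim|\calE|^{-1/2}\lambda^{(m-N)/2}\|g\|_2 .
\]

Up to $\negl$, the same bound holds for $\ip{(I+B)^{-1}b}^k\gamma$. To see this, write
\[
(I+B)^{-1}b=(I+B)^{-1}(b-A^\top x)+(I+B)^{-1}A^\top x .
\]
Both matrices on the right have norm at most $1$. Multiplying $\gamma$ by a monomial in $(I+B)^{-1}b$ therefore gives a bounded combination of integrals of the same form, in which $\rho$ and $\tilde g$ are multiplied by monomials. This does not enlarge their spectra, and $\|x^\nu\tilde g\|_2\lesssim\|\tilde g\|_2+\negl$.

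The function $\gamma$ lives on a set of matrices of measure $\lesssim|\calE|\lambda^N$, on which $\det(I+B)\lesssim\lambda^{k-i}$. H\"older's inequality with the above weight gives, up to $\negl$,
\begin{align*}
\|\gamma\|_{p,w}&\lesssim\lambda^w\big(|\calE|\lambda^{N+k-i}\big)^{1/p-1/2}|\calE|^{-1/2}\lambda^{(m-N)/2}\|g\|_2\\
&=|\calE|^{-1/p'}\lambda^{\tau+d/2-i(1/p-1/2)}\|g\|_2\lesssim\lambda^{\tau+d/2-e_p}\|g\|_2 .
\end{align*}
By \eqref{eq:bern}, this settles $q\ge2$.

For $p<q<2$, write $1/q=(1-\theta)/p+\theta/2$, so that $\varepsilon=\theta e_p$. Split $g$ into the parts where $|g|>\kappa$ and $|g|\le\kappa$. Turn both into blocks with a smooth annular multiplier equal to $1$ on the spectrum of $g$. Treat the first by Theorem~\ref{thm:core} with $q=p$ and Lemma~\ref{lem:transfer}, and the second as above. Up to $\negl$, the total norm is at most a constant times
\[
\lambda^{\tau+d/p}\kappa^{1-q/p}\|g\|_q^{q/p}+\lambda^{\tau+d/2-e_p}\kappa^{1-q/2}\|g\|_q^{q/2}.
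\]
Choosing $\kappa$ to balance the terms gives $\lambda^{\tau+d/q-\theta e_p}\|g\|_q$. Apply Lemma~\ref{lem:sum}. \qed

\subsection{Dual Inequality}\label{sec:dual}

In Appendices~\ref{sec:dual}--\ref{sec:small} we assume the sharpness hypotheses, put $r=p'$, and let $\lambda\to\infty$. Let $s$ be any number such that every $f\in B^s_{q,1}$ has a solution of finite norm. H\"older's inequality and the uniform boundedness principle give
\begin{equation}\label{eq:dual}
|\ip{f,h}|\lesssim\|f\|_{B^s_{q,1}}\|S^*[h]\|_{r,-w},\qquad h\in C_c^\infty(\Omega).
\end{equation}
Fix a large integer $K$, and then a larger integer $K'$. For real $h_0\in C_c^\infty(\Omega)$ put
\begin{equation}\label{eq:h}
h=(-\lambda^{-2}\Delta)^Kh_0,\qquad h_1=(1-\lambda^{-2}\Delta)^{K'}h_0 .
\end{equation}
Suppose that $|\supp h_0|\lesssim\vol$ and $|\partial^\nu h_0|\le C_\nu\lambda^{|\nu|}$ for all $\nu$. The Littlewood--Paley piece of $h$ at frequency $\mu\ge1$ then has $L^q$-norm $\lesssim\min\{\mu/\lambda,\lambda/\mu\}^{2K}\vol^{1/q}$. Hence
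\begin{equation}\label{eq:besov}
\|h\|_{B^s_{q,1}}\lesssim\lambda^s\vol^{1/q}.
\end{equation}
If also $\|h\|_2^2\gtrsim\vol$, then \eqref{eq:dual} with $f=h$ yields
\begin{equation}\label{eq:test}
\lambda^{-s}\vol^{1/q'}\lesssim\|S^*[h]\|_{r,-w}.
\end{equation}
We abbreviate $\mathsf m_A:=\min\{1,|A|/\lambda\}^{2K}$.

\begin{lemma}\label{lem:reduce}
If $M=M_{m,k}$, assume $p\ge2$. Then, in all three settings, $S^*[h]=\mathcal T_\lambda P[h_1]$ for a linear operator with $\|\mathcal T_\lambda\phi\|_{r,-w}\lesssim\lambda^{-\tau}\|\phi\|_r$.
\end{lemma}

\begin{proof}
Since $P$ intertwines the Laplacians in $x$ and $t$,
\[
S^*[h](UB,Bt)=\big(\kappa_B*P[h_1](U,\cdot)\big)(t),\qquad
\kappa_B:=(-\lambda^{-2}\Delta)^K(1-\lambda^{-2}\Delta)^{-K'}[\sigma(-B\,\cdot)].
\]
On $V_{m,k}$ we have $B=I$. For large $K$, the factor $|\omega|^{2K}$ removes any part of $\sigma^\sharp$ supported at $0$. Thus $\kappa_I^\sharp(\omega)=\lambda^{-\tau}\Xi(\omega/\lambda)$, where $\Xi(\omega)=|\omega|^{2K}\ip\omega^{-2K'}\sigma^\sharp(-\omega)$ has integrable derivatives up to order $k+1$. So $\|\kappa_I\|_1\lesssim\lambda^{-\tau}$.

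On a scalable class, $\sigma\in\calS$ gives $\|\kappa_B\|_1\lesssim\mathsf m_A/\det B$. By Young's inequality, the norm of $\mathcal T_\lambda$ is at most a constant times
\[
\big\||A|^{-w}\mathsf m_A(\det B)^{-1/p}\big\|_{L^r(M)}=C\lambda^{-\tau}.
\]
The radial integral converges because $0<\tau<2K$. The integral over $E$ is trivial for similitudes. For full matrices it converges by \eqref{eq:svd}, since $r/p=r-1\le1$.
\end{proof}

\subsection{Sharpness for $p\ge2$}\label{sec:large}

Take $h_0=\psi(\lambda x)$ with a nonzero real $\psi\in C_c^\infty$, and $\vol=\lambda^{-m}$. Then $|P[h_1]|\lesssim\lambda^{-d}$, with support in $|t|\lesssim1/\lambda$. By \eqref{eq:test} and Lemma~\ref{lem:reduce}, $\lambda^{-s-m/q'}\lesssim\lambda^{-\tau-d-k/r}$. That is, $s-\tau\ge m/q-k/p$.

Next take $h_0=\chi(x)\phi^{(d+1)}(\lambda x_m)$, where $\chi\in C_c^\infty(\Omega)$ equals $1$ near $0$. Let either $\phi=\cos$ and $\vol=1$, or $0\ne\phi\in C_c^\infty(\RR)$ and $\vol=1/\lambda$. Then $h_1$ is a bounded combination of terms $\tilde\chi(x)\phi^{(l)}(\lambda x_m)$ with $l\ge d+1$.

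Let $\vartheta(U)$ be the length of the projection of $\ee_m$ onto $\ker U^\top$. Integrating by parts $d+1$ times in the direction of that projection gives
\[
|P[h_1]|\lesssim(1+\lambda\vartheta)^{-d-1}P[1_Y],\qquad Y=\{x\in\Omega:\lambda x_m\in\supp\phi\}.
\]
For each $U$, the function $P[1_Y](U,\cdot)$ is bounded and has integral $\lesssim\vol$. The set $\{\vartheta\le u\}$ has measure $\lesssim u^d$. Hence $\|P[h_1]\|_r\lesssim(\vol\lambda^{-d})^{1/r}$. The two choices of $\phi$ give $s-\tau\ge d/p'$ and $s-\tau\ge d/p'+1/q-1/p$. Altogether $s\ge\tau+\beta$. \qed

\subsection{Sharpness for $p<2$}\label{sec:small}

Fix a nonzero real $\psi\in C_c^\infty((0,1)^m)$. For the cubes $Q_l=\lambda^{-1}(l+[0,1]^m)\subset\Omega$, $l\in\mathbb Z^m$, put $\psi_l=\psi(\lambda\cdot-l)$. Let $h_l$ and $h_{1,l}$ be obtained from $\psi_l$ by \eqref{eq:h}.

Let $\lambda^{-m}\le\delta\le1$ and $h_0=\sum_l\xi_l\psi_l$. The $\xi_l$ are independent, equal to $\pm1$ with probability $\delta/2$ each, and $0$ otherwise. By the second moment method, the number $n$ of nonzero terms is $\gtrsim\delta\lambda^m$ with probability bounded below. Thus \eqref{eq:test}, with $\vol=n\lambda^{-m}$, gives
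\begin{equation}\label{eq:low}
\lambda^{-s}\delta^{1/q'}\lesssim\EE\|S^*[h]\|_{r,-w}.
\end{equation}
Put $e=e_p$ for full matrices and $e=0$ otherwise. We claim that, for every $\epsilon>0$,
\begin{equation}\label{eq:up}
\EE\|S^*[h]\|_{r,-w}\lesssim\lambda^{-\tau-d+\epsilon}\big[(\delta\lambda^d)^{1/r}+\lambda^e(\delta\lambda^d)^{1/2}\big].
\end{equation}
For $2\le r<\infty$ and scalars $X_l$, the inequality of \citet{Rosenthal} reads
\begin{equation}\label{eq:ros}
\EE\Big|\sum\xi_lX_l\Big|^r\le C_r\Big[\delta\sum|X_l|^r+\Big(\delta\sum|X_l|^2\Big)^{r/2}\Big].
\end{equation}

\paragraph{Frames and similitudes, $r<\infty$.}
Take $X_l=P[h_{1,l}](U,t)$. Each is $O(\lambda^{-d})$, only $O(\lambda^d)$ of them are nonzero, and all vanish for $|t|\ge1$. Integrating \eqref{eq:ros} and applying Lemma~\ref{lem:reduce} gives \eqref{eq:up}.

\paragraph{Full matrices, $r<\infty$.}
Take $X_l=S^*[h_l](A,b)$. Moving $\Delta^K$ onto $\sigma$ when $|A|\le\lambda$ gives $|X_l|\lesssim\mathsf m_A\int_{Q_l}\ip{A^\top x-b}^{-k-1}\dd x$. By Jensen's inequality, for $j\in\{2,r\}$,
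\[
\sum_l|X_l|^j\lesssim\mathsf m_A^j\lambda^{-m(j-1)}Z,\qquad Z:=\int_\Omega\ip{A^\top x-b}^{-k-1}\dd x .
\]
We have $\int Z\dd b\lesssim1$. Integrating along the singular vectors of $A$ gives $Z\lesssim1/\det(I+B)$. With $\alpha=r/2-1$, inequality \eqref{eq:ros} yields
\begin{equation}\label{eq:moment}
\EE\|S^*[h]\|_{r,-w}^r\lesssim\lambda^{-mr}\int_M|A|^{-wr}\mathsf m_A^r\big[\delta\lambda^m+(\delta\lambda^m)^{r/2}\det(I+B)^{-\alpha}\big]\dd A .
\end{equation}
On $\{|E|=1\}$ the density \eqref{eq:svd} is at most $\prod_{l\ge2}\sv_l^{\,d+2(k-l)}$. So for $A=aE$ with $a\ge1$,
\[
\int\det(I+B)^{-\alpha}\dd E\lesssim a^{-\alpha}\prod_{j=0}^{k-2}\int_0^1(1+a\sv)^{-\alpha}\sv^{d+2j}\dd\sv\lesssim a^{-k\alpha+re}\log^k(2+a).
\]
In the last step we used $\alpha/r=1/p-1/2$ and
\[
\sum_{j=0}^{k-2}(\alpha-d-1-2j)_+=\max_{0\le i<k}\{i\alpha-i(d+i)\}=re .
\]
Since $re\le k\alpha$, the final bound also holds for $a<1$. The radial integral in \eqref{eq:moment} converges because $wr>N$ and $K$ is large. Therefore
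\[
\EE\|S^*[h]\|_{r,-w}\lesssim\lambda^{N/r-w-m+\epsilon}\big[(\delta\lambda^m)^{1/r}+\lambda^{e-k\alpha/r}(\delta\lambda^m)^{1/2}\big],
\]
which is \eqref{eq:up}.

\paragraph{The case $r=\infty$.}
Let $F=|A|^{-w}S^*[h]$ for full matrices, and $F=P[h_1]$ otherwise. In both cases $F$ has Lipschitz constant $O(\lambda)$. For the first, near $A=0$, move $\Delta^K$ onto $\sigma$ and use $2K\ge w+1$. Let $n_0$ be the dimension of the domain of $F$. Averaging over balls of radius $\lambda^{-L}$ gives
\[
\|F\|_\infty\lesssim\lambda^{Ln_0/\tilde r}\|F\|_{\tilde r}+\lambda^{1-L}.
\]
Choose $L$ large, and then $\tilde r<\infty$ large. The bounds above apply to $\|F\|_{\tilde r}$, since for full matrices $w>0$ implies $w>N/\tilde r$. Their exponents are continuous in $1/\tilde r$, so \eqref{eq:up} follows, by Lemma~\ref{lem:reduce} in the second case.

\paragraph{Choice of density.}
Put $\delta=\lambda^{-d-u}$ with $-d\le u\le k$. Comparing \eqref{eq:low} with \eqref{eq:up}, we get
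\[
s-\tau\ge d-\frac{d+u}{q'}+\min\Big\{\frac ur,\ \frac u2-e\Big\}.
\]
Let $u_0=e/(1/p-1/2)\in[0,k-1]$. The choices $u=-d$, $u=u_0$ and $u=k$ give the lower bounds
\[
\frac d2-e,\qquad\frac dq-u_0\Big(\frac1p-\frac1q\Big),\qquad\frac mq-\frac kp .
\]
These are the asserted values for $q\ge2$, $p\le q\le2$ and $q\le p$, respectively. \qed

\subsection{Restriction to Linear Formulas}\label{sec:lin}

Write $X=1/q$ and $Y=1/p\le1/2$. Then $\beta_{\rm lin}$ is the maximum of
\[
\ell_1=d-dY,\quad\ell_2=d+X-(d+1)Y,\quad\ell_3=mX-kY,\quad\ell_4=d+kX-k(d+1)Y,
\]
and $\beta$ is the maximum of the first three. We have
\[
\ell_4-\ell_2=(k-1)\big(X-(d+1)Y\big),\qquad\ell_4-\ell_3=d(1-X-kY),\qquad\ell_2-\ell_1=X-Y .
\]
This proves the last assertion of Theorem~\ref{thm:linear}.

\paragraph{Upper bound.}
Take $\eta=c_0P|D|^dg$. Up to $\negl$, it is the image of $g$ under the operator $c_0P|D|^d\Theta(D/\lambda)1_{\{|x|\le3\}}$, where $\Theta$ is a smooth annular cutoff. We bound this operator from $L^q$ to $L^p$ at six points $(X,Y)$.
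\begin{itemize}
\item At $z_1=(0,0)$ and $z_2=(1,0)$, integrating the kernel over planes gives $\lambda^d$ and $\lambda^m$.
\item At $z_3=(\frac12,\frac12)$, \eqref{eq:classic} gives $\lambda^{d/2}$. H\"older's inequality then gives $\lambda^{d/2}$ at $z_4=(0,\frac12)$, and Bernstein's inequality gives $\lambda^{(m+d)/2}$ at $z_5=(1,\frac12)$.
\item At $z_6=(\frac{d+1}{m+1},\frac1{m+1})$, the inequality $\|Pg\|_{m+1}\lesssim\|g\|_{(m+1)/(d+1)}$ of \citet{Christ} gives $\lambda^d$.
\end{itemize}
These exponents agree with $\ell_1$ on $\{z_1,z_3,z_4\}$, with $\ell_2$ on $\{z_1,z_3,z_6\}$, with $\ell_3$ on $\{z_2,z_3,z_5,z_6\}$, and with $\ell_4$ on $\{z_1,z_2,z_6\}$. The four convex hulls cover $[0,1]\times[0,\frac12]$. By the Riesz--Thorin theorem, $\|\eta\|_p\lesssim\lambda^{\beta_{\rm lin}}\|g\|_q+\negl$. Apply Lemmas~\ref{lem:transfer} and~\ref{lem:sum}.

\paragraph{Lower bound.}
Assume the sharpness hypotheses, and let $R$ be a linear formula of order $s$. By Appendix~\ref{sec:large}, it suffices to prove $s\ge\tau+\ell_4$. Let $\mathcal G$ be the manifold of $d$-planes, and let $n=k(d+1)$ be its dimension. Composing $R$ with the adjoint of $\mathcal T_\lambda$ from Lemma~\ref{lem:reduce} gives a linear map
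\[
R_\lambda:B^s_{q,1}\to L^p(\mathcal G),\qquad\|R_\lambda\|\lesssim\lambda^{-\tau},\qquad\ip{f,h}=\ip{R_\lambda f,P[h_1]} .
\]
With $h_l$ and $h_{1,l}$ as in Appendix~\ref{sec:small}, define for $\pi,\pi'\in\mathcal G$
\[
g_\pi:=\sum_lP[h_{1,l}](\pi)\,h_l,\qquad\Phi(\pi,\pi'):=\sum_lP[h_{1,l}](\pi)\,R_\lambda[h_l](\pi').
\]
By linearity, $\Phi(\pi,\cdot)=R_\lambda[g_\pi]$. Moreover,
\[
\int\Phi(\pi,\pi)\dd\pi=\sum_l\|h_l\|_2^2\asymp1 .
\]

The planes that meet $\overline\Omega$ form a compact set, which we cover by finitely many charts. In these charts $|\partial_\pi^\nu P[h_{1,l}]|\lesssim\lambda^{|\nu|-d}$, and only $O(\lambda^d)$ indices $l$ contribute at each $\pi$. So \eqref{eq:besov}, with $\vol=\lambda^{-k}$, gives
\[
\lambda^{-|\nu|}\|\partial_\pi^\nu\Phi(\pi,\cdot)\|_p\lesssim\lambda^{-\tau-|\nu|}\|\partial_\pi^\nu g_\pi\|_{B^s_{q,1}}\lesssim\lambda^{s-\tau-d-k/q}.
\]
The Sobolev inequality on balls of radius $1/\lambda$ gives
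\[
|\Phi(\pi',\pi')|\lesssim\lambda^{n/p}\sum_{|\nu|\le n}\lambda^{-|\nu|}\|\partial_\pi^\nu\Phi(\cdot,\pi')\|_p .
\]
Take the $L^p$-norm in $\pi'$, exchange the two norms, and use the compact support in $\pi$. We obtain
\[
1\lesssim\|\Phi(\pi',\pi')\|_{L^p(\mathrm d\pi')}\lesssim\lambda^{n/p+s-\tau-d-k/q}.
\]
Letting $\lambda\to\infty$ gives $s\ge\tau+\ell_4$. \qed

\end{document}
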